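# Sections of convex lifts and a lower bound for long-step barriers in stochastic infinity norm optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** The complexity bounds of algebraic-based interior-point methods are governed by the rank of a cone, which is the parameter of its barrier. Auxiliary variables can lower this rank exponentially. We show that they cannot always make it polynomial in the dimension if the barrier is to remain stable along long steps. We consider two polyhedral cones of dimension $\mathcal O(n^2)$. One is the epigraph of the expected recourse of a stochastic infinity norm program with $2^n$ scenarios, and the other is the cone over the cut polytope. First, suppose that a convex cone projects onto the latter and has a barrier with parameter $\nu$. We prove that it contains every polytope generated by a Boolean circuit of size $s$ as an affine section, up to an error $\varepsilon$, provided that $n\ge Cs\ln(2\nu s/\varepsilon)$. Then we consider any lift of either cone, and any logarithmically homogeneous self-concordant barrier on it whose gradient varies at relative rate at most $L$ in the order of the cone. We prove that $\nu\ge\frac12\exp(c\sqrt{n/L})$. Jordan algebraic barriers, hyperbolic barriers and all barriers with negative curvature have $L=1$. The lift may have any finite dimension and need not be algebraic.

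**Keywords:** Infinity norm optimization, Stochastic programming, Self-concordant barriers, Extended formulations, Cut polytope

**AMS Subject classification:** 52B12, 90C15, 90C25, 90C51

## 1. Introduction

This paper studies how far a reformulation can reduce the rank of a two-stage stochastic infinity norm program. Write

$$\mathcal I^{k+1}\triangleq\{(x_0;\bar x)\in\mathbb R\times\mathbb R^k: x_0\ge\|\bar x\|_\infty\},\qquad \mathcal C_1^{k+1}\triangleq\{(x_0;\bar x)\in\mathbb R\times\mathbb R^k: x_0\ge\|\bar x\|_1\}$$

for the infinity norm cone and its dual, the first-order cone. Let $\mathcal Q^n$ be the space of functions on $\{0,1\}^n$ given by polynomials of degree at most two. Our program has the first-stage variable $x\in\mathcal Q^n$, it has $K=2^n$ equally likely scenarios $\xi\in\{0,1\}^n$, and its recourse functions are

$$\rho^{(\xi)}(x)\triangleq\min\{y_0: y_1=x(\xi),\ y\in\mathcal I^2\}=|x(\xi)|. \tag{1}$$

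We associate two cones with it:

$$\mathcal R^n\triangleq\Big\{(t,x): t\ge\frac1K\sum_\xi\rho^{(\xi)}(x)\Big\},\qquad \mathcal M^n\triangleq\operatorname{cone}\{\operatorname{ev}_\xi:\xi\in\{0,1\}^n\}\subset(\mathcal Q^n)^*,$$

where $\operatorname{ev}_\xi(x)=x(\xi)$. Up to a linear change of coordinates, $\mathcal M^n$ consists of the moments $\mathbb Ey_0^2$ and $\mathbb Ey_iy_j$, $0\le i<j\le n$, of random vectors $y\in\mathcal I^{n+1}$. It is also the cone over the cut polytope of the complete graph on $n+1$ vertices.

Zhao [22] and Mehrotra and Özevin [14] developed decomposition interior-point methods for stochastic linear and semidefinite programs. Alzalg and Tamsaouete [1] carried these methods over to the infinity norm cone by equipping it with eigenvalues, a determinant and an inverse. Their complexity bounds depend on the rank, that is, on the degree of the determinant. For (1) this rank is of order $K$. They proposed the first-order cone as the next case.

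That cone illustrates the power of auxiliary variables: $\mathcal C_1^{k+1}$ has $2^k$ facets, yet it is a linear image of $\mathbb R_+^{2k+1}$. It is natural to ask whether every cone is a linear image of a cone of small rank. The answer depends on what is required of the barrier. Every regular cone has a self-concordant barrier whose parameter is at most its dimension [9]. Algebraic barriers offer more, because their derivatives remain under control over a fixed fraction of the way to the boundary. Nesterov and Todd [16] proved this for self-scaled barriers, and Güler [8] proved it for hyperbolic barriers. Nesterov and Tunçel [17] studied the wider class of barriers with negative curvature. We measure this control by a *stability constant* $L\ge1$ (Definition 2), which equals one for all these classes.

Lower bounds for lifts of $\mathcal M^n$ are known for particular families of cones. Fiorini et al. [6] treated polyhedral cones, and Fawzi and Parrilo [4] treated products of small semidefinite cones. Lee, Raghavendra and Steurer [13] treated the full semidefinite cone. Exponential bounds for semidefinite formulations have since appeared in [11, 23], and we claim no improvement for that family. Saunderson [20] found obstructions to lifts over products of cones with short chains of faces. Semidefinite bounds do not settle our question, since even a hyperbolicity cone can fail to have a semidefinite lift [18].

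We prove two main results.

* Every convex lift of $\mathcal M^n$ with barrier parameter $\nu$ has an affine section within distance $\varepsilon$ of any prescribed polytope of circuit size $s$, provided that $n\ge Cs\ln(2\nu s/\varepsilon)$ (Theorem 2). Lower bounds for lifts, in any family of cones, thus reduce to lower bounds for approximate descriptions without auxiliary variables.
* Every $L$-stable barrier on a lift of $\mathcal R^n$ or $\mathcal M^n$ has parameter at least $\frac12\exp(c\sqrt{n/L})$ (Theorem 4). A polynomial parameter therefore forces $L=\Omega(n/\ln^2n)$.

Both results are unconditional, and the barrier need not be efficiently computable. They concern the geometry of cones and barriers. They are not lower bounds on the iteration count of every algorithm.

Polytopes with $0/1$ vertices described by small circuits are known to be *projections of faces* of the cut polytope; see [5]. Theorem 2 removes the projection, and does so inside an arbitrary lift. Several of its ingredients have precedents. Replacing a factorization by one of low degree is central to [13], and Scheiderer [21] studies lifts through local expansions. Our normalization plays the role of the rescaling in [2]. Our encoding of circuits adapts the private circuits of Ishai, Sahai and Wagner [10] and the summation protocol of Chaum [3].

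Section 2 introduces lifts and stable barriers. Section 3 treats barriers on approximations of the first-order cone. Section 4 constructs the sections, and Section 5 derives the lower bound. Section 6 concludes. Two lemmas are proved in Appendix A.

## 2. Lifts and stable barriers

Throughout, $c$, $C$ and $C_0$ are positive absolute constants, and $C$ may change from line to line. A cone in a finite-dimensional space $\mathbb V$ is *regular* if it is closed, convex, pointed and solid.

**Definition 1 (compare [7]).** A *lift* of a cone $\mathcal C$ is a regular cone $\Lambda\subset\mathbb V$ together with a linear map $\pi$ such that $\pi(\Lambda)=\mathcal C$.

Linear equations in a reformulation are absorbed by taking $\mathbb V$ to be the span of its feasible set.

A *$\nu$-barrier* on $\Lambda$ is a self-concordant barrier $F$ with $F(tx)=F(x)-\nu\ln t$ for $t>0$. Put $x^\sharp\triangleq-\nabla F(x)$ and $\|h\|_x\triangleq(\nabla^2F(x)[h,h])^{1/2}$. For the barrier of [1], $x^\sharp$ is the algebraic inverse of $x$ up to a fixed diagonal scaling. We have $\nu\ge1$, and the following standard facts hold for $x\in\operatorname{int}\Lambda$ (see [15] and [17, Section 1]):

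$$\langle x^\sharp,x\rangle=\nu,\qquad \nabla^2F(x)x=x^\sharp, \tag{2}$$

$$\|h\|_x<1\ \Longrightarrow\ x+h\in\operatorname{int}\Lambda, \tag{3}$$

$$h\in\Lambda\ \Longrightarrow\ \|h\|_x\le\langle x^\sharp,h\rangle. \tag{4}$$

A regular cone of dimension $N$ has an $N$-barrier [9].

**Definition 2.** A barrier $F$ is *$L$-stable* if

$$|\nabla^2F(x)[w,h]|\le L\,\langle x^\sharp,h\rangle\quad\text{whenever } x\in\operatorname{int}\Lambda,\ x\pm w\in\Lambda,\ h\in\Lambda. \tag{5}$$

In words, the logarithmic derivative of $\langle x^\sharp,h\rangle$ along $w$ is at most $L$ in absolute value. Taking $w=x$ shows that $L\ge1$.

**Proposition 1.**

1. *A barrier with negative curvature, meaning that $\nabla^3F(x)[h]\preceq0$ for all $h\in\Lambda$, is $1$-stable.*
2. *Every $\nu$-barrier is $\nu$-stable.*
3. *A sum of $L$-stable barriers on a product of cones is $L$-stable. So is the restriction of an $L$-stable barrier to a subspace that meets the interior of the cone.*
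4. *If $|\nabla^3F(x)[w,h,h]|\le L\|h\|_x^2$ for all $h$ whenever $x\pm w\in\Lambda$, then $F$ is $L$-stable.*

**Proof.** Let $h\in\Lambda$ and $h'\in\operatorname{int}\Lambda$. Under negative curvature, the nonnegative function $t\mapsto\langle(x+th')^\sharp,h\rangle$ is convex. It tends to zero as $t\to\infty$ by homogeneity, so it is nonincreasing. Hence $\nabla^2F(x)[h',h]\ge0$, and by continuity this holds for all $h'\in\Lambda$. Taking $h'=x\pm w$ and using (2) proves item 1.

If $x\pm w\in\Lambda$, then (2) and (4) give $\|w\|_x\le\frac12(\|x+w\|_x+\|x-w\|_x)\le\nu$. The Cauchy–Schwarz inequality and (4) now give item 2. Item 3 is immediate from (5).

For item 4, let $h\in\operatorname{int}\Lambda$. Since $x+th\pm w\in\Lambda$ for $t\ge0$,

$$\Big|\frac{d}{dt}\nabla^2F(x+th)[w,h]\Big|\le L\|h\|_{x+th}^2=-L\frac d{dt}\langle(x+th)^\sharp,h\rangle.$$

Both differentiated functions vanish at infinity. Integration gives (5), which extends to all $h\in\Lambda$ by continuity. □

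If $p$ is a hyperbolic polynomial of degree $d$ with a regular hyperbolicity cone, then $-\ln p$ is a $d$-barrier with negative curvature [8, 17]. Item 1 therefore covers the determinants of all Euclidean Jordan algebras, as well as the determinant $\prod_i(x_0^2-x_i^2)$ of [1].

## 3. The barrier functions associated with the first-order cone

In this section, we show that a cone with a section close to $\mathcal C_1^{k+1}$ has no stable barrier with a small parameter. The proof walks through unused coordinates, in the spirit of the classical obstruction to smooth approximation in $\ell_1$ [12].

**Theorem 1.** *Let $L$ and $r$ be positive integers, $k\ge48Lr$, and $0\le\varepsilon\le\exp(-10r)$. Suppose that an affine map $\phi:\mathbb R^k\to\mathbb V$ satisfies*

$$\|\bar x\|_1\le1\ \Longrightarrow\ \phi(\bar x)\in\operatorname{int}\Lambda,\qquad \phi(\bar x)\in\Lambda\ \Longrightarrow\ \|\bar x\|_1\le1+\varepsilon. \tag{6}$$

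*Then every $L$-stable $\nu$-barrier $F$ on $\Lambda$ has $\nu\ge2^{r-1}$.*

**Proof.** Let $\Phi$ be the linear map with $\Phi(1;\bar x)=\phi(\bar x)$. Put $G=F\circ\Phi$, $g_x=-\nabla G(x)$ and $e=(1;0)$. Define

$$\delta(x)\triangleq x_0-\|\bar x\|_1,\qquad \alpha(x)\triangleq\delta(x)\langle g_x,e\rangle.$$

When $\delta(x)>0$, the functional $g_x$ is positive on $\mathcal C_1^{k+1}\setminus\{0\}$ by (4) and (6).

*One step.* Suppose that $\delta=\delta(x)>0$ and that $x_i=0$ for some $i\ge1$. Let $v$ be plus or minus the $i$th unit vector, with the sign chosen so that $\langle g_x,v\rangle\ge0$. Put

$$w=e+2v=\tfrac32(e+v)-\tfrac12(e-v),\qquad x(t)=x+tw.$$

For $0\le t<\delta$ we have $\delta(x(t))=\delta-t$ and $x(t)\pm\frac{\delta-t}3w\in\mathcal C_1^{k+1}$. By (5),

$$\Big|\frac d{dt}\ln\langle g_{x(t)},e\pm v\rangle\Big|\le\frac{3L}{\delta-t}.$$

Stop when $\delta-t=\delta\exp(-1/(6L))$. Up to that time each logarithm changes by at most $1/2$, so $\langle g_{x(t)},e-v\rangle\le3\langle g_{x(t)},e+v\rangle$. This says that $\langle g_{x(t)},w\rangle\ge0$. The step thus uses one coordinate, multiplies $\delta$ by $\exp(-1/(6L))$, and does not increase $G$.

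*One round.* Make $48L$ such steps from $x$, using distinct zero coordinates. We reach a point $x'$ with $G(x')\le G(x)$ and $\delta'\triangleq\delta(x')=\delta\exp(-8)$. The step lengths sum to $\delta-\delta'$.

Put $x''=x'+(\delta-\delta')e$. Every direction $w$ satisfies $3e-w\in\mathcal C_1^{k+1}$, so $4\delta e-(x''-x)\in\mathcal C_1^{k+1}$. Convexity gives

$$G(x'')\ge G(x)-\langle g_x,x''-x\rangle\ge G(x)-4\alpha(x).$$

Consequently,

$$\int_{\delta'}^{\delta}\alpha\big(x'+(t-\delta')e\big)\frac{dt}t=G(x')-G(x'')\le4\alpha(x).$$

Since $\ln(\delta/\delta')=8$, some point $x^+$ of the segment $[x',x'']$ has $\alpha(x^+)\le\alpha(x)/2$. It also satisfies $\delta'\le\delta(x^+)\le\delta$ and $x_0^+\le x_0+2\delta$.

*Conclusion.* Start from $e$, where $\delta(e)=1$ and $\alpha(e)=\nu$, and perform $r$ rounds. The final point $x$ satisfies

$$\alpha(x)\le2^{-r}\nu,\qquad\delta(x)\ge\exp(-8r),\qquad x_0\le1+2r,\qquad\bar x\ne0.$$

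In particular, $\varepsilon x_0\le\delta(x)$. Put $t=x_0-\|\bar x\|_1/(1+\varepsilon)$, so that $0<t\le2\delta(x)$. By (6), $\Phi(x-te)\notin\operatorname{int}\Lambda$. Hence (3) and (4) give $t\langle g_x,e\rangle\ge1$. It follows that $\alpha(x)\ge1/2$, and therefore $\nu\ge2^{r-1}$. □

The lift $\mathbb R_+^{2k+1}$ shows that auxiliary variables defeat this bound for the first-order cone itself. We next show that they cannot defeat it for $\mathcal M^n$ and $\mathcal R^n$.

## 4. The sections of a lift

Our circuits consist of NOT gates and of AND gates with two distinct input wires. The size of a circuit is its total number of inputs, gates and outputs.

**Definition 3.** A polytope $P\subset[0,1]^k$ has *circuit size at most $s$* if $P$ is the convex hull of the points $y(w)$, where $w$ ranges over all inputs of a circuit of size at most $s$. Here each coordinate $y_i(w)$ is a binary fraction $0.d_1\dots d_{j_i}$, $j_i\ge1$, whose digits are outputs of the circuit.

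**Theorem 2.** *Let $\Lambda$ be a lift of $\mathcal M^n$ that has a $\nu$-barrier; one may always take $\nu=\dim\Lambda$. Let $P\subset[0,1]^k$ have circuit size at most $s$, and let $0<\varepsilon<1$. If $n\ge Cs\ln(2\nu s/\varepsilon)$, then there is an injective affine map $\phi:\mathbb R^k\to\mathbb V$ such that*

$$P\subset\phi^{-1}(\Lambda)\subset P+[-\varepsilon,\varepsilon]^k.$$

**Theorem 3.** *Let $\Lambda$ be a lift of $\mathcal R^n$ or of $\mathcal M^n$ that has a $\nu$-barrier, and let $0<\varepsilon<1$. If $n\ge Ck\ln(2\nu k/\varepsilon)$, then some affine map $\phi:\mathbb R^k\to\mathbb V$ satisfies (6).*

Neither theorem assumes stability. Their proofs rest on one definition and three lemmas. A *quadratic* is a polynomial $f$ of degree at most two, and $\|f\|$ denotes the sum of the absolute values of its coefficients. We write $u^S=\prod_{l\in S}u_l$.

**Definition 4.** For an integer $\beta\ge1$, put $B=2^\beta$, $b=8\beta$ and $R=bB$. Let $\Omega$ and $\Omega'$ be the sets $\{0,1\}^b$ and $\{0,\dots,B-1\}^b$, in either order. Let $\mathcal F$ be a finite family of nonzero quadratics in $m$ variables. We say that $\Lambda$ *realizes $\mathcal F$ at precision $\beta$* if there are points $X(\omega)\in\Lambda$ and linear functionals $A_{\tau,a,f}$, nonnegative on $\Lambda$, such that

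$$A_{\tau,a,f}(X(\omega))=f\big(\langle\tau_1,\omega_1\rangle-a_1,\dots,\langle\tau_m,\omega_m\rangle-a_m\big) \tag{7}$$

for all $\omega\in\Omega^m$, $\tau\in(\Omega')^m$, $a\in\{0,\dots,R-1\}^m$ and $f\in\mathcal F$.

The points $X(\omega)$ may depend on $\omega$ in an arbitrary way. The first lemma replaces them by the values of a quadratic map.

**Lemma 1.** *Suppose that $\Lambda$ has a $\nu$-barrier and realizes $\mathcal F$ at precision $\beta$, and that $\gamma\triangleq3000\,\nu m^3b^4/B\le1$. Then there are a map $T(u)=\sum_{|S|\le2}u^ST_S$ with $T_S\in\mathbb V$, and linear functionals $A_f$ nonnegative on $\Lambda$, such that*

$$T(u)\in\operatorname{int}\Lambda\quad\text{and}\quad|A_f(T(u))-f(u)|\le\gamma\|f\|\qquad\text{for all }u\in\{0,1\}^m,\ f\in\mathcal F.$$

**Proof.** See Sub-appendix A.1. □

The second lemma encodes each point $y\in P$ by a random Boolean vector, all of whose first and second moments are affine in $y$.

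**Lemma 2.** *Let $P$ have circuit size at most $s$. There are $m\le Cs$, quadratics $\psi$ and $Y=(Y_1,\dots,Y_k)$ in $m$ variables, and linear functionals $\mathsf E_y$ on $\mathcal Q^m$, depending affinely on $y\in\mathbb R^k$, with the following properties.*

1. *For each $u\in\mathbb Z^m$, either $\psi(u)=0$ and $Y(u)\in P$, or $\psi(u)\ge1$ and $\|Y(u)\|_\infty\le36\psi(u)$.*
2. *We have $\|\psi\|\le Cs$ and $\|Y_i\|\le12$. The quadratic $Y_i$ involves $4j_i+2$ variables.*
3. *For all $y$, we have $\mathsf E_y1=1$, $\mathsf E_y\psi=0$, $\mathsf E_yY=y$, and $|\mathsf E_yu^S|\le1+\|y\|_\infty$ for $|S|\le2$.*
4. *For $y\in P$, the functional $\mathsf E_y$ is the expectation under a probability distribution on $\{0,1\}^m$.*

**Proof.** See Sub-appendix A.2. □

Call an affine function $\ell(y)=\ell_0+\langle h,y\rangle$ *admissible* if $|\ell_0|\le1$, $\|h\|_1\le1$ and $\ell\ge0$ on $P$. For such a function, put

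$$f_\ell\triangleq\ell(Y)+38\psi.$$

By Lemma 2, $f_\ell$ is nonnegative on $\mathbb Z^m$, it is positive at every integer point where $\psi\neq0$, and $\|f_\ell\|\le Cs$.

**Lemma 3.** *Let $\mathcal L$ be a finite family of admissible functions, $0<\varepsilon<1$, and $\beta=\lceil C_0\ln(2\nu s/\varepsilon)\rceil$. Suppose that $\Lambda$ has a $\nu$-barrier and realizes $\{f_\ell:\ell\in\mathcal L\}$ at precision $\beta$. Then there is an affine map $\phi$ with $\phi(P)\subset\operatorname{int}\Lambda$ and*

$$\phi(y)\in\Lambda\ \Longrightarrow\ \ell(y)\ge-\varepsilon(1+\|y\|_\infty)\quad\text{for all }\ell\in\mathcal L.$$

**Proof.** For large $C_0$, Lemma 1 applies. Put $\phi(y)=\sum_{|S|\le2}(\mathsf E_yu^S)T_S$. For $y\in P$, this is a convex combination of the interior points $T(u)$.

Fix $f=f_\ell$. The function $A_f(T(u))-f(u)$ lies in $\mathcal Q^m$ and is bounded by $\gamma\|f\|$. Its multilinear expansion has at most $2m^2$ coefficients, each of which is a signed sum of at most four values. Since $\mathsf E_yf=\ell(y)$,

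$$|A_f(\phi(y))-\ell(y)|\le8m^2\gamma\|f\|\,(1+\|y\|_\infty).$$

For large $C_0$ we have $8m^2\gamma\|f\|\le C\nu s^6\beta^42^{-\beta}\le\varepsilon$. Finally, $\phi(y)\in\Lambda$ implies $A_f(\phi(y))\ge0$. □

**Proof of Theorem 2.** If $n\ge mb$, then a lift of $\mathcal M^n$ realizes every finite family of nonzero quadratics that are nonnegative on $\mathbb Z^m$. To see this, take $\Omega=\{0,1\}^b$, pad $\omega\in\Omega^m$ with zeros to length $n$, and choose $X(\omega)\in\Lambda$ with $\pi X(\omega)=\operatorname{ev}_\omega$. As a function of $\omega$, the right-hand side of (7) is a nonnegative element $q\in\mathcal Q^n$. The functional $A_{\tau,a,f}(X)=\langle\pi X,q\rangle$ is therefore nonnegative on $\Lambda$ and satisfies (7).

Let $\Delta(y)$ be the distance from $y$ to $P$ in the infinity norm. By duality,

$$\Delta(y)=\max_{\|h\|_1\le1}\Big(\min_{y'\in P}\langle h,y'\rangle-\langle h,y\rangle\Big).$$

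The inner minimum is piecewise linear in $h$, so finitely many vectors $h$ suffice for all $y$. Thus $\Delta=\max_{\ell\in\mathcal L}(-\ell)$ for a finite admissible family $\mathcal L$.

Apply Lemma 3 with accuracy $\varepsilon/3$. The hypothesis on $n$ ensures that $n\ge mb$. If $\phi(y)\in\Lambda$, then $\Delta(y)\le\frac\varepsilon3(2+\Delta(y))$, and so $\Delta(y)\le\varepsilon$. The map $\phi$ is injective because $\phi^{-1}(\Lambda)$ is nonempty and bounded. □

**Proof of Theorem 3.** Let $P=\{\frac12\mathbf 1+\frac14\bar x:\|\bar x\|_1\le1\}$. It has circuit size $\mathcal O(k)$, with two digits per coordinate. Indeed, on input $w_0,\dots,w_k$, a circuit can find the first $i\ge1$ with $w_i=1$ and set $y_i$ to $1/4$ or $3/4$ according to $w_0$. All other coordinates are set to $1/2$. We use the admissible functions

$$\ell_\zeta(y)=\frac1k\Big(\frac14+\sum_{i=1}^k(2\zeta_i-1)\big(y_i-\tfrac12\big)\Big),\qquad\zeta\in\{0,1\}^k,$$

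and the precision that Lemma 3 prescribes for the accuracy $\varepsilon/(8k)$.

Suppose that $\Lambda$ realizes the quadratics $f_{\ell_\zeta}$. If the map of Lemma 3 sends $y=\frac12\mathbf 1+\frac14\bar x$ into $\Lambda$, then

$$\frac{1-\|\bar x\|_1}{4k}\ge-\frac\varepsilon{8k}\Big(\frac32+\frac14\|\bar x\|_1\Big).$$

This implies $\|\bar x\|_1\le1+\varepsilon$, so the map satisfies (6) as a function of $\bar x$. For $\mathcal M^n$, the realization was constructed in the preceding proof. It remains to construct it for $\mathcal R^n$ when $n\ge Ckb$.

Now take $\Omega'=\{0,1\}^b$. A scenario will record $\tau$, the $b$-digit binary expansions of $a_1,\dots,a_m$, and $\zeta$. For fixed $\omega$, the right-hand side of (7) with $f=f_{\ell_\zeta}$ is a nonnegative polynomial of degree at most three in these bits.

Each $Y_i$ involves ten variables. Hence every cubic monomial contains a product $\zeta_i\xi_j$, where $\xi_j$ is one of $20b$ bits determined by $i$. Following Rosenberg [19], replace each such product by a new bit $\xi'$ and add a large multiple of

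$$\zeta_i\xi_j-2\zeta_i\xi'-2\xi_j\xi'+3\xi'.$$

This penalty vanishes if $\xi'=\zeta_i\xi_j$ and is at least one otherwise. We have used at most $2mb+k+20kb\le n$ bits. We obtain a nonnegative $x_\omega\in\mathcal Q^n$ whose value at the scenario $\xi$ encoding $(\tau,a,\zeta)$, with correct product bits, is the right-hand side of (7).

Write $\mathbb Ex=K^{-1}\sum_\xi x(\xi)$. Since $x_\omega\ge0$, we can choose $X(\omega)\in\Lambda$ with $\pi X(\omega)=(\mathbb Ex_\omega,x_\omega)$. On $\mathcal R^n$ we have $K(t-\mathbb Ex)\ge|x(\xi)|-x(\xi)$. Therefore the functional

$$(t,x)\mapsto x(\xi)+K(t-\mathbb Ex)$$

is nonnegative on $\mathcal R^n$. Its composition with $\pi$ satisfies (7). □

## 5. The lower bound and its consequences

We now combine the results of Sections 3 and 4.

**Theorem 4.** *Let $F$ be an $L$-stable $\nu$-barrier on a lift of $\mathcal R^n$ or of $\mathcal M^n$. Then*

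$$\nu\ge\tfrac12\exp\big(c\sqrt{n/L}\big).$$

**Proof.** By item 2 of Proposition 1, we may assume that $L\le\nu$. Put

$$r=\lfloor\log_2\nu\rfloor+2,\qquad k=48\lceil L\rceil r,\qquad\varepsilon=\exp(-10r).$$

Since $2^{r-1}>\nu$, Theorem 1 shows that no affine map satisfies (6). Theorem 3 then gives $n<Ck\ln(2\nu k/\varepsilon)$. Here $k=\mathcal O(L\ln(2\nu))$, and the logarithm is $\mathcal O(\ln(2\nu))$ because $L\le\nu$. Hence $n\le CL\ln^2(2\nu)$. □

**Corollary 1.** *Suppose that a lift of $\mathcal R^n$ or $\mathcal M^n$ is the intersection of a product of regular cones with a subspace that meets the interior of the product. Suppose that each factor is either a hyperbolicity cone, of any dimension, or an arbitrary cone of dimension at most $L$. Then the degrees of the factors of the first kind and the dimensions of those of the second kind sum to at least $\frac12\exp(c\sqrt{n/L})$.*

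**Proof.** Use the hyperbolic barrier on each factor of the first kind and the barrier of [9] on each factor of the second kind. By items 1–3 of Proposition 1, the restriction of their sum is $L$-stable. Apply Theorem 4. □

**Corollary 2.** *For every $\nu$-barrier $F$ on a lift $\Lambda$ of $\mathcal R^n$ or $\mathcal M^n$, there are $x\in\operatorname{int}\Lambda$, $w$ and $h$ with $x\pm w\in\Lambda$ and*

$$|\nabla^3F(x)[w,h,h]|>\frac{c^2n}{2\ln^2(2\nu)}\,\nabla^2F(x)[h,h].$$

**Proof.** Otherwise, item 4 of Proposition 1 would contradict Theorem 4. □

Thus no barrier with a polynomial parameter, on any lift of either cone, obeys a long-step Hessian estimate with a constant independent of $n$. Table 1 summarizes the situation for the program (1).

**Table 1:** Barriers for the recourse cone $\mathcal R^n$, where $K=2^n$.

| Formulation and barrier | Stability constant | Parameter |
|---|---|---|
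| Extensive form, barrier of [1] in each scenario | $1$ | $2K+1$ |
| No auxiliary variables, barrier of [9] | $\mathcal O(n^2)$ | $\mathcal O(n^2)$ |
| Any lift, negative curvature | $1$ | $\exp(\Omega(\sqrt n))$ |
| Any lift, polynomial parameter | $\Omega(n/\ln^2n)$ | $n^{\mathcal O(1)}$ |

## 6. Conclusions

We have shown that a convex lift of the cone over the cut polytope, if it has a moderate barrier parameter, contains nearly exact copies of all polytopes of small circuit size. The first-order cone occurs in this way, and it also occurs in the lifts of an explicit stochastic infinity norm program. For these cones, no reformulation has both a polynomial barrier parameter and the long-step stability that an algebraic structure provides. Theorem 4 leaves a gap: for $L=1$ it gives $\exp(\Omega(\sqrt{\ln K}))$, while the extensive form has parameter $2K+1$. We have not determined whether a positive power of $K$ is necessary for all stable barriers.

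## Appendix A: Proofs of the two lemmas

### A.1. Proof of Lemma 1

We average the points $X(\omega)$ over the solutions of random linear equations. The terms of degree three and higher will have size about $B^{-3}$, while the functionals have size only about $B^2$.

*Normalization.* By (7), $A_{\tau,a,f}(X(\omega))\le R^2\|f\|$. Choose $X_0\in\operatorname{int}\Lambda$ so small that it satisfies the same finitely many inequalities. Let $X_*$ minimize the barrier over the convex hull of $X_0$ and the points $X(\omega)$. Then $X_*\in\operatorname{int}\Lambda$, and optimality gives $\langle X_*^\sharp,X(\omega)\rangle\le\langle X_*^\sharp,X_*\rangle=\nu$. Equip $\mathbb V$ with the Euclidean norm $\|\cdot\|=\|\cdot\|_{X_*}$. By (4) and convexity,

$$\|X(\omega)\|\le\nu,\qquad A_{\tau,a,f}(X_*)\le R^2\|f\|. \tag{A1}$$

*One block.* Give $\Omega$ and $\Omega'$ the uniform distributions. For a map $Z$ from $\Omega$ to a Euclidean space, $\tau\in\Omega'$ and $a\in\mathbb Z$, put

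$$G_\tau(a)=\mathbb E_\omega\big[Z(\omega)\mathbf 1\{\langle\tau,\omega\rangle=a\}\big],\qquad p_\tau(a)=\Pr\nolimits_\omega[\langle\tau,\omega\rangle=a].$$

We claim that

$$\mathbb E_\tau\sum_{a\in\mathbb Z}\|G_\tau(a+1)-G_\tau(a)\|^2\le29B^{-3}\,\mathbb E\|Z\|^2. \tag{A2}$$

For $0<|\theta|\le\pi$, let $\varphi(\theta)=B^{-1}\sum_{j=0}^{B-1}\exp(\mathrm ij\theta)$. Then $|\varphi(\theta)|\le\min\{1,\pi/(B|\theta|)\}$. Consider the operator from $L^2(\{0,1\})$ to $L^2(\{0,\dots,B-1\})$ that sends $(z_0,z_1)$ to the function $j\mapsto\frac12(z_0+\exp(\mathrm ij\theta)z_1)$. Expanding the square shows that its squared norm is at most $(1+|\varphi(\theta)|)/2$. Its transpose has the same norm.

Taking $b$-fold tensor powers, and working coordinatewise in the Euclidean space, we obtain for either order of $\Omega$ and $\Omega'$

$$\mathbb E_\tau\Big\|\mathbb E_\omega Z(\omega)\exp(\mathrm i\theta\langle\tau,\omega\rangle)\Big\|^2\le\Big(\frac{1+|\varphi(\theta)|}2\Big)^b\,\mathbb E\|Z\|^2.$$

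The vector inside the norm is the Fourier transform of $G_\tau$. The factor on the right is always at most one. For $|\theta|\ge2\pi/B$, it is at most $(3/4)^{8\beta}\le B^{-3}$. By Parseval's identity, the left-hand side of (A2) is at most

$$\Big(\frac1{2\pi}\int_{|\theta|\le2\pi/B}\theta^2\,d\theta+\frac{B^{-3}}{2\pi}\int_{-\pi}^{\pi}|\exp(\mathrm i\theta)-1|^2d\theta\Big)\mathbb E\|Z\|^2=\Big(\frac{8\pi^2}3+2\Big)B^{-3}\,\mathbb E\|Z\|^2.$$

This proves (A2).

Draw a *seed* $(\tau,a)$ as follows. Choose $\tau$ uniformly, choose $a$ with probability $p_\tau(a)$, and condition on the event $p_\tau(a)\ge1/(2R)$. This event has probability at least $1/2$, because $a$ takes values in $\{0,\dots,R-1\}$. Define

$$MZ=\frac{G_\tau(a)}{p_\tau(a)},\qquad DZ=\frac{G_\tau(a+1)-G_\tau(a)}{p_\tau(a)}.$$

The vector $MZ$ is a convex combination of values of $Z$. By (A2),

$$\mathbb E_{\rm seed}\|DZ\|^2\le2\cdot2R\cdot29B^{-3}\,\mathbb E\|Z\|^2\le\sigma^2\,\mathbb E\|Z\|^2,\qquad\sigma\triangleq\frac{11\sqrt b}B. \tag{A3}$$

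*All blocks.* Draw $m$ independent seeds $(\tau_l,a_l)$, and let $M_l$ and $D_l$ act on the variable $\omega_l$. For $u\in\{0,1\}^m$, put

$$\bar X(u)=\prod_{l=1}^m(M_l+u_lD_l)X=\sum_Su^SZ_S,\qquad Z_S=\prod_{l\in S}D_l\prod_{l\notin S}M_l\,X.$$

The vector $\bar X(u)$ is a nonnegative combination of those $X(\omega)$ for which $\langle\tau_l,\omega_l\rangle-a_l=u_l$ for every $l$. Its total weight is $\prod_l(1+u_ld_l)$, where $d_l=D_l1$. With $A_f=A_{\tau,a,f}$, it follows that

$$\bar X(u)\in\Lambda,\qquad A_f(\bar X(u))=f(u)\prod_l(1+u_ld_l). \tag{A4}$$

Fix $S$ and the seeds outside $S$. By (A1), $\prod_{l\notin S}M_lX$ is a function of $(\omega_l)_{l\in S}$ bounded in norm by $\nu$. Applying (A3) to one block at a time gives $\mathbb E\|Z_S\|^2\le\nu^2\sigma^{2|S|}$.

Put $\kappa=m\sigma$. The assumption $\gamma\le1$ implies $\kappa\le1/2$. Hence

$$\mathbb E\sum_{|S|\ge3}\|Z_S\|\le\nu\sum_{j\ge3}\frac{\kappa^j}{j!}\le\frac{\nu\kappa^3}4,\qquad\mathbb E\sum_l|d_l|\le\kappa.$$

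By Markov's inequality, we can fix seeds for which

$$\sum_{|S|\ge3}\|Z_S\|<\lambda\triangleq\nu\kappa^3,\qquad\sum_l|d_l|\le2\kappa.$$

Define $W(u)=\sum_{|S|\ge3}u^SZ_S$ and

$$T(u)=\lambda X_*+\sum_{|S|\le2}u^SZ_S=\bar X(u)+\big(\lambda X_*-W(u)\big).$$

By (3), both vectors $\lambda X_*\pm W(u)$ lie in $\operatorname{int}\Lambda$. Thus $T(u)\in\operatorname{int}\Lambda$ and

$$0\le A_f(\lambda X_*-W(u))\le2\lambda A_f(X_*).$$

Moreover, $|\prod_l(1+u_ld_l)-1|\le\exp(2\kappa)-1\le4\kappa$. Combining these estimates with (A1) and (A4), we obtain

$$|A_f(T(u))-f(u)|\le(4\kappa+2\nu\kappa^3R^2)\|f\|\le\gamma\|f\|.\qquad\square$$

### A.2. Proof of Lemma 2

*Masking the digits.* For each coordinate $i$, add to the circuit a new input $r_i$, which is a binary fraction with $j_i$ digits. Add gates that compute $r_i'=(r_i+y_i)\bmod1$ and the carry bit $\chi_i$. Then

$$y_i=r_i'-r_i+\chi_i. \tag{A5}$$

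Call $\chi_i$ and the digits of $r_i$ and $r_i'$ the *marked* wires. We may assume that they are distinct, and we delete unused inputs. The size remains $\mathcal O(s)$. For fixed $w$ and uniform $r=(r_i)$, every digit of $r_i$ and $r_i'$ has mean $1/2$, and $\chi_i$ has mean $y_i(w)$.

*Sharing the wires.* In this step, equations are read modulo two. Represent each wire $p$ by three bits, its *shares*, with $p=p^1+p^2+p^3$. Give each marked wire two further bits $p'$ and $p''$. For an AND gate $z=pq$, a NOT gate $z=1+p$, and a marked wire $p$, impose respectively

$$\sum_{i,j}p^iq^j+\sum_iz^i=0,\qquad1+\sum_ip^i+\sum_iz^i=0,\qquad\sum_ip^i+p'+p''=0.$$

Each equation has the form $t_1+\dots+t_N=0$ with $5\le N\le12$. Each term contains at most one share of any given wire.

For each equation, introduce new bits $\eta_{ij}=\eta_{ji}$ on the edges of the complete graph on $\{1,\dots,N\}$. Replace the equation by the *local equations*

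$$t_i=\sum_{j\ne i}\eta_{ij},\qquad i=1,\dots,N. \tag{A6}$$

On a connected graph, prescribed vertex parities can be attained by edge bits if and only if they sum to zero. Hence (A6) is solvable exactly when the original equation holds. We call the list of bits in one local equation a *view*. A view has at most 13 bits.

*The quadratics.* For each view, introduce one indicator variable for every assignment that satisfies its local equation. Impose two kinds of linear equations over the integers:

* the indicators of a view sum to one;
* each bit of a view equals the sum of the indicators of those assignments in which it is one.

Let $u$ list all the bits and indicators. Their number is $m=\mathcal O(s)$. Let $\psi(u)$ be the sum of the squared residuals of these linear equations, plus $\sum_lu_l(u_l-1)$. Let $Y_i(u)$ be the right-hand side of (A5), with each marked wire $p$ replaced by $(p'-p'')^2$. The marked wires in (A5) number $2j_i+1$, and their coefficients have absolute sum at most three. This gives item 2.

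On $\mathbb Z^m$, the quadratic $\psi$ takes nonnegative integer values. If $\psi(u)=0$, then $u$ is Boolean and all local equations hold. The shares then describe a correct computation on some input $(w,r)$, and $Y(u)=y(w)\in P$. If $\psi(u)\ge1$, then

$$u_l^2\le2u_l(u_l-1)+1\le3\psi(u)\quad\text{for every }l.$$

Hence $(p'-p'')^2\le12\psi(u)$ and $|Y_i(u)|\le36\psi(u)$. This proves item 1.

*The moments.* Fix $(w,r)$, and hence the values of all wires. Choose all triples of shares and all pairs $(p',p'')$ independently and uniformly, subject to having the correct sums. For each original equation, independently choose a uniform solution of (A6). The indicators are then determined. The resulting random vector $u$ satisfies $\psi(u)=0$, and each of its coordinates is a function of one view.

Consider at most two views. Given the shares and the pairs $(p',p'')$, the edge bits in these views are uniform subject only to their own local equations. Indeed, deleting at most two vertices from one of our complete graphs leaves a nonempty connected graph. Every assignment that satisfies the chosen local equations therefore extends to a solution of (A6), and by linearity the number of extensions is constant.

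The terms of the chosen views contain at most two of the three shares of any wire. Their bits are therefore independent and uniform, with one exception: the terms may be $p'$ and $p''$ for the same marked wire $p$. In that case, the joint law of the views is determined by the value of $p$. In all other cases, it does not depend on $(w,r)$ at all.

Every function of a single bit is affine. Thus, for $|S|\le2$,

$$\mathbb E[u^S\mid w,r]=\mu_S+\mu_S'\,p_S, \tag{A7}$$

where $p_S$ is the value of a marked wire, and the constants $\mu_S$ and $\mu_S+\mu_S'$ lie in $[0,1]$. We take $\mu_S'=0$ whenever $u^S$ is determined by a single view. For the monomial $p'p''$, formula (A7) reads $(1-p)/2$.

For arbitrary $y\in\mathbb R^k$, define $\mathsf E_yu^S$ by the right-hand side of (A7), replacing each digit of $r_i$ or $r_i'$ by $1/2$ and each $\chi_i$ by $y_i$. This expression is affine in $y$ and is bounded in absolute value by $1+\|y\|_\infty$. When $y=y(w)$, it is the true expectation with $r$ uniform. Taking mixtures over $w$ proves item 4.

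Every monomial of $\psi$ is determined by a single view. Hence $\mathsf E_y\psi$ does not depend on $y$, and it equals zero. Finally, $\mathsf E_y(p'-p'')^2$ equals $1/2$ for a digit and $y_i$ for the carry $\chi_i$. By (A5), $\mathsf E_yY_i=y_i$. This proves item 3. □
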